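\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inj}[1]{\lVert #1\rVert_{\mathrm{inj}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Gaussian Width Plus One Row Controls Tensor Restricted Eigenvalues\\
of Isotropic Small-Ball Designs, up to Logarithms}
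\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A COLT 2015 problem of Banerjee, Chen, and Sivakumar asks if heavy-tailed
designs with the small-ball property have restricted eigenvalues at the
Gaussian-width sample size. Recent counterexamples show that they need
not, even under isotropy. We determine, up to logarithms, the sample size
actually required for the nuclear norm on tensors of any fixed order. Let
$p$ be the number of entries, $d$ the longest side, and $A_\rho$ the set
of unit tensors of nuclear norm at most $\rho$, where
$2\le\rho\le\sqrt{p/d}$. Over designs with i.i.d.\ isotropic rows and
fixed small-ball constants $\alpha\le1/\sqrt2$, $\beta\le1/4$, the
worst-case sample size is
\[
  w(A_\rho)^2+\rho\sqrt p\;\asymp\;\rho^2d+\rho\sqrt p
\]
up to a factor $O(\log^2p)$. The lower bound is attained by a law whose
marginals have dimension-free moments of all orders. If the marginals have
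bounded moments of some order above two, the proposed Gaussian-width
inequality holds with no logarithm once $\rho\ge(\sqrt p/d)\log^2(ep)$. It
fails when $\rho=o(\sqrt p/d)$. The upper bounds come from a
dimension-free comparison theorem. For a sum of $n$ independent centered
tensors of fixed order and Euclidean norm at most $R$, with arbitrary
covariances, the expected injective norm is at most $O(\log(en))$ times
that of the matching Gaussian tensor, plus $O(R\log^2(en))$.
\end{abstract}

\section{Introduction}

A norm-regularized estimator is stable when its design matrix is bounded
below on the directions that the regularizer cannot exclude. Let the rows
of $X\in\R^{n\times p}$ be independent copies of $Z$, and let $A$ be a set
of unit vectors. If $Z$ is isotropic and sub-Gaussian, then with high
probability
\begin{equation}
  \inf_{u\in A}\norm{Xu}_2^2\ge c_1n-c_2w(A)^2,
  \qquad w(A):=\E\sup_{u\in A}\ip gu,\quad g\sim N(0,I_p).
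  \label{eq:colt}
\end{equation}
Banerjee, Chen, and Sivakumar \cite{bcs} asked if \eqref{eq:colt} survives
when the only hypothesis is the small-ball condition
\begin{equation}
  \Pp\bigl(\abs{\ip Zu}\ge\alpha\bigr)\ge\beta
  \qquad\text{for every unit vector }u.
  \label{eq:sb}
\end{equation}

It does not. Zhao \cite{zhao} constructed an anisotropic counterexample on
a convex cone of bounded width, and asked what is needed to compare an
isotropic design with Gaussian geometry. Fu, Xu, Zhang, and Tao \cite{fu}
gave an isotropic counterexample on a bounded-width descent cone, which
fails for all $n\lesssim\sqrt{p/\log p}$. An earlier construction of
Lecu\'e and Mendelson \cite{lm} defeats the $\ell_1$ norm. These examples
leave a practical question open. Once the regularizer has been chosen, how
many samples does an arbitrary isotropic small-ball design require?

We answer this question for the tensor nuclear norm, in every fixed order
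and at every level of complexity. Up to logarithms, the squared Gaussian
width needs exactly one correction: the nuclear radius $\rho$ of the
restricted set times the typical length $\sqrt p$ of a single row. For
$d\times d\times d$ tensors and bounded $\rho$, Gaussian designs need
about $d$ samples and the worst isotropic design needs about $d^{3/2}$. At
$\rho^2=d$, both need about $d^2$.

The main step is a concentration inequality that makes no reference to
isotropy or small balls. Let $Z_1,\dots,Z_n$ be independent centered
tensors of order $k$ with $\norm{Z_i}_2\le R$, and let $G$ be the centered
Gaussian tensor with the covariance of their sum. We prove that the
injective norm satisfies
\begin{equation}
  \E\Bigl\lVert\sum_{i=1}^nZ_i\Bigr\rVert_{\mathrm{inj}}
  \le C_k\bigl(\log(en)\,\E\inj G+R\log^2(en)\bigr).
  \label{eq:intro-comparison}
\end{equation}

The standard tools lose powers of the dimension here. A net argument with
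Bernstein's inequality has $dR$ in place of $R\log^2(en)$, and requires
$n\gtrsim\rho^2d+\rho d\sqrt p$. Flattening a $d\times\dots\times d$
tensor and using the matrix Bernstein inequality \cite{tropp12} requires
$n\gtrsim\rho^2d^{\lceil k/2\rceil}\log p$. The dimension--radius bound of
\cite{fu} requires $n\gtrsim p$. For $k=3$ and $\rho^2=d$, none of these
improves on the ambient dimension $d^3$.

Sharper earlier results need more structure. Low-rank matrices are
recovered at the Gaussian sample size from independent entries with four
moments \cite{kkrt} and from heavy-tailed quadratic measurements
\cite{hl}. The scale $d^{3/2}$ appears in the analysis of entry sampling
by Yuan and Zhang \cite{yz16}. Injective norms have been bounded for
independent entries \cite{ndt,boe} and for Gaussian and sub-Gaussian
series with fixed coefficients \cite{latala,bgjlr,adenali}. For matrices,
Brailovskaya and van Handel \cite{bvh} proved a much more precise Gaussian
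comparison than \eqref{eq:intro-comparison}, by spectral methods.

\paragraph{Status and scope.}
The new content concerns orders $k\ge3$. A factor $\log^2p$ separates the
upper and lower bounds in general, and the constants depend on $k$. The
proof combines two known methods. One is PAC-Bayesian smoothing with a
Gaussian posterior, which was applied to random matrices and tensors in
\cite{cg,oliveira,zhiv,adenali}. The other is chaining with adaptive
truncation \cite{ossiander,mendelson16}. What we add is to apply the
smoothing to \emph{counts} of large measurements, with a different noise
level for each count.

Section~\ref{sec:results} states the results. Section~\ref{sec:construction}
defines the extremal design and the smoothing, Section~\ref{sec:proofs}
contains the proofs, and Section~\ref{sec:discussion} describes their
limits.

\section{The question for tensors and its answer}
\label{sec:results}

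Fix $k\ge2$ and work in $\R^{d_1}\otimes\dots\otimes\R^{d_k}\cong\R^p$,
with
\[
  p:=d_1\cdots d_k,\qquad d:=\max_ld_l.
\]
The Euclidean (Frobenius) norm is $\norm\cdot_2$. Let $\mathcal B$ be the
product of the Euclidean unit balls of the spaces $\R^{d_l}$, and let
\[
  \mathcal S:=\{a_1\otimes\dots\otimes a_k:(a_1,\dots,a_k)\in\mathcal B\}
\]
be the set of simple tensors of norm at most one. The nuclear norm
$\norm\cdot_*$ has the convex hull of $\mathcal S$ as its unit ball. Its
dual is the injective norm $\inj F:=\sup_{a\in\mathcal S}\ip Fa$. For
$\rho\ge1$ put
\[
  A_\rho:=\{u:\norm u_2=1,\ \norm u_*\le\rho\},
  \qquad
  N(\rho):=\rho^2d+\rho\sqrt p.
\]
Lemma~\ref{lem:width} shows that $w(A_\rho)^2\asymp\rho^2d$ for
$\rho\le\sqrt{p/d}$, and that $A_\rho$ is the whole sphere from that value
on. We call $Z$ isotropic if $\E\ip Zu^2=\norm u_2^2$ for all $u$. The
letters $C$ and $C_k$ denote constants that are absolute and that depend
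only on $k$, respectively, unless stated otherwise.

\begin{definition}[Worst-case sample size]
Given $\alpha,\beta>0$, let $n_*(A)$ be the least positive integer with
the following property. For every $n\ge n_*(A)$ and every isotropic $Z$
satisfying \eqref{eq:sb}, the inequality
\begin{equation}
  \inf_{u\in A}\norm{Xu}_2^2\ge\frac{\alpha^2\beta}{16}\,n
  \label{eq:re}
\end{equation}
holds with probability at least $1/2$.
\end{definition}

\begin{theorem}[Sample size for the tensor nuclear norm]
\label{thm:main}
Let $\rho\ge1$.
\begin{enumerate}[(i)]
\item If $Z$ is isotropic and satisfies \eqref{eq:sb}, and
\[
  n\ge C(k,\alpha,\beta)\,N(\rho)\log^2(ep),
\]
then \eqref{eq:re} holds on $A_\rho$ with probability at least
$1-\exp(-\beta^2n/32)$.

\item Suppose in addition that $\E\abs{\ip Zu}^s\le L^s$ for all unit $u$
and some $s\in(2,4]$. Then the same conclusion holds for
\[
  n\ge C(k,\alpha,\beta,s,L)\bigl(\rho^2d+\rho\sqrt p\,\log^2(ep)\bigr).
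\]

\item There is a centered isotropic law, independent of $n$ and $\rho$,
that satisfies \eqref{eq:sb} with $(\alpha,\beta)=(1/\sqrt2,1/4)$, has
$\norm{\ip Zu}_{L^q}\le2q^{k/2}\norm u_2$ for all $q\ge2$, and for which
\[
  \Pp\Bigl(\inf_{u\in A_\rho}\norm{Xu}_2=0\Bigr)\ge\frac9{10}
\]
whenever $2\le\rho\le\sqrt{p/d}$ and $n\le10^{-6}N(\rho)$.
\end{enumerate}
In particular, if $\alpha\le1/\sqrt2$, $\beta\le1/4$, and
$2\le\rho\le\sqrt{p/d}$, then
\[
  10^{-6}N(\rho)\le n_*(A_\rho)\le C(k,\alpha,\beta)\,N(\rho)\log^2(ep).
\]
\end{theorem}

\begin{corollary}[Where the Gaussian-width inequality holds]
\label{cor:colt}
Fix $k$ and let $2\le\rho\le\sqrt{p/d}$. If
$\rho\ge(\sqrt p/d)\log^2(ep)$, then every law as in
Theorem~\ref{thm:main}(ii) satisfies \eqref{eq:colt} on $A_\rho$, for
every $n$, with probability at least $1-\exp(-\beta^2n/32)$. Here
$c_1,c_2>0$ depend only on $k,\alpha,\beta,s,L$. Along any sequence with
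$\rho d/\sqrt p\to0$, no fixed $c_1,c_2>0$ make \eqref{eq:colt} hold with
probability $1/2$ for all large $n$, uniformly over the laws in
Theorem~\ref{thm:main}(iii).
\end{corollary}

A tensor has \emph{multilinear rank at most $r$} if it lies in
$E_1\otimes\dots\otimes E_k$ for subspaces $E_l\subset\R^{d_l}$ of
dimension at most $r$.

\begin{corollary}[Recovery of low-rank tensors]
\label{cor:recovery}
Let $1\le r\le\min_ld_l$ be an integer and
$N_r:=r^{k-1}d+r^{(k-1)/2}\sqrt p$. Suppose that $Z$ is isotropic and
satisfies \eqref{eq:sb}, and that $n\ge C(k,\alpha,\beta)N_r\log^2(ep)$.
Then the following holds with probability at least
$1-\exp(-\beta^2n/32)$. For every $x$ of multilinear rank at most $r$ and
all $y,\eta$ with $\norm{y-Xx}_2\le\eta$, each minimizer $\hat x$ of
$\norm u_*$ subject to $\norm{y-Xu}_2\le\eta$ satisfies
\[
  \norm{\hat x-x}_2\le\frac{8\eta}{\alpha\sqrt{\beta n}}.
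\]
Conversely, there are $c_k>0$ and a tensor $x$ of multilinear rank at most
$r$ such that, for the law in Theorem~\ref{thm:main}(iii) and
$n\le c_kN_r$, the noiseless program fails to recover $x$ with probability
at least $9/10$.
\end{corollary}

To state the comparison theorem, regard a tensor $F$ as the multilinear
form $F(a)=\ip F{a_1\otimes\dots\otimes a_k}$ on $\R^{d_1+\dots+d_k}$. Its
gradient $\nabla F(a)$ has the $k$ blocks
$F(a_1,\dots,a_{l-1},\,\cdot\,,a_{l+1},\dots,a_k)$. Throughout,
\[
  \lambda:=\log(en),\qquad
  \theta_s:=\min\{\lambda,1/(s-2)\}\quad(2<s\le4),\qquad
  \theta_2:=\lambda.
\]

\begin{theorem}[Gaussian comparison on simple tensors]
\label{thm:comparison}
Let $Z_1,\dots,Z_n$ be independent random tensors with
$\norm{Z_i}_2\le R$ almost surely. Let $\eps_i$ be independent random
signs, independent of the $Z_i$. Let $G$ be the centered Gaussian tensor
with
\[
  \E\ip Gu^2=\sigma(u)^2:=\sum_i\E\ip{Z_i}u^2.
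\]
For $s\in[2,4]$ put
\[
  v_s:=n^{1/2-1/s}\sup_{a\in\mathcal B}
  \Bigl(\sum_i\E\norm{\nabla Z_i(a)}_2^s\Bigr)^{1/s}.
\]
Then, for every nonempty $\mathcal A\subset\mathcal S$,
\begin{equation}
  \E\sup_{a\in\mathcal A}\Bigl\lvert\sum_i\eps_i\ip{Z_i}a\Bigr\rvert
  \le C_k\Bigl(\E\sup_{a\in\mathcal A}\abs{\ip Ga}
  +\theta_sv_s+R\lambda^2\Bigr).
  \label{eq:comparison}
\end{equation}
If the $Z_i$ are centered, then \eqref{eq:intro-comparison} holds.
\end{theorem}

\section{Construction}
\label{sec:construction}

For the lower bound, let $G$ have independent $N(0,1)$ entries. Let
$\zeta_l$ be uniform on $\{-1,1\}^{d_l}$, with $G,\zeta_1,\dots,\zeta_k$
independent. Set
\begin{equation}
  B:=\zeta_1\otimes\dots\otimes\zeta_k,
  \qquad
  Z^\circ:=\frac{G+B}{\sqrt2}.
  \label{eq:design}
\end{equation}
The Gaussian part supplies the small-ball property. The simple tensor $B$
has $\norm B_*=\norm B_2=\sqrt p$. Adding a multiple of $B$ to a signal
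therefore changes the corresponding measurement by one unit at a
nuclear-norm cost of order $p^{-1/2}$.

For the upper bound, we perturb a point $a\in\mathcal B$ to
\begin{equation}
  a+g/\sqrt\mu,\qquad g\sim N(0,I_{d_1+\dots+d_k}),
  \label{eq:perturbation}
\end{equation}
and write $\gamma_{a,\mu}$ for the resulting law. Its Kullback--Leibler
divergence from $\gamma_{0,\mu}$ is
\begin{equation}
  \mathrm{KL}(\gamma_{a,\mu}\,\|\,\gamma_{0,\mu})
  =\frac\mu2\sum_l\norm{a_l}_2^2\le\frac{k\mu}2.
  \label{eq:kl}
\end{equation}
To control the $m$th largest measurement of $a$, we will take $\mu$
proportional to $m$. For $\mu\ll d$ the perturbation is much longer than
$a$ itself. It is useful nonetheless, because its effect on any one
multilinear form is small.

\section{Proofs}
\label{sec:proofs}

Besides symmetrization, contraction, the Sudakov--Fernique inequality, and
standard concentration inequalities \cite{blm}, we use four published
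facts.
\begin{enumerate}[(F1)]
\item \emph{Hypercontractivity} \cite{odonnell}. A polynomial $f$ of
degree at most $j$ in independent Gaussians, or in independent signs,
satisfies $\norm f_{L^q}\le q^{j/2}\norm f_{L^2}$ for $q\ge2$.
\item \emph{Entropy duality} \cite{blm}. For probability measures
$\nu,\pi$ and bounded measurable $\Phi$,
$\int\Phi\,d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int e^\Phi d\pi$.
\item \emph{Majorizing measures} \cite{talagrand}. Let
$(G_a)_{a\in\mathcal A}$ be a centered Gaussian process on a finite set.
There are maps $\pi_j:\mathcal A\to\mathcal A$, $j\ge1$, each with at most
$2^{2^j}$ values, such that
$\sup_a\sum_{j\ge1}2^{j/2}\norm{G_a-G_{\pi_ja}}_{L^2}\le C\,\E\sup_aG_a$.
\item \emph{Inverse Wishart mean} \cite{muirhead}. If $\Gamma$ is an
$n\times M$ standard Gaussian matrix and $M\ge n+2$, then
$\E(\Gamma\Gamma^\top)^{-1}=I_n/(M-n-1)$.
\end{enumerate}

\subsection{Geometry of the nuclear ball}

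\begin{lemma}[Width]
\label{lem:width}
Every tensor satisfies $\norm u_*\le\sqrt{p/d}\,\norm u_2$. A standard
Gaussian tensor $G$ satisfies $\E\inj G\le k\sqrt d$. For
$1\le\rho\le\sqrt{p/d}$,
\[
  \tfrac12\rho\sqrt d\le w(A_\rho)\le k\rho\sqrt d
  \qquad\text{and}\qquad N(\rho)\le2p.
\]
\end{lemma}

\begin{proof}
A tensor is the orthogonal sum of its $p/d$ fibers along a longest side,
and each fiber is a simple tensor. By Cauchy--Schwarz, a tensor supported
on $m$ fibers has $\norm u_*\le\sqrt m\norm u_2$. This proves the first
claim. It also shows that $A_\rho$ contains the unit sphere of a subspace
of dimension $\lfloor\rho^2\rfloor d\ge\rho^2d/2$. The unit sphere of
$\R^M$ has width at least $\sqrt{M/2}$, which gives the lower bound on
$w(A_\rho)$.

For $c_l\in[-1,1]$, induction gives $1-\prod_lc_l\le\sum_l(1-c_l)$. Hence
unit vectors $a_l,a_l'$ satisfy
\[
  \norm{a_1\otimes\dots\otimes a_k-a_1'\otimes\dots\otimes a_k'}_2^2
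  \le\sum_l\norm{a_l-a_l'}_2^2.
\]
By Sudakov--Fernique, $\E\inj G\le\sum_l\sqrt{d_l}\le k\sqrt d$. Duality
gives $w(A_\rho)\le\rho\,\E\inj G$. Finally, both terms of $N(\rho)$ are
at most $p$.
\end{proof}

The next lemma is a form of the weak decomposability of Yuan and Zhang
\cite{yz16,yz17}. We include its short proof.

\begin{lemma}[Descent directions]
\label{lem:descent}
If $x$ has multilinear rank at most $r$ and
$\norm{x+h}_*\le\norm x_*$, then
\[
  \norm h_*\le\rho_r\norm h_2,
  \qquad\rho_r:=(2^{k+1}+k+1)\,r^{(k-1)/2}.
\]
\end{lemma}

\begin{proof}
Let $x\in E_1\otimes\dots\otimes E_k$. For $J\subset\{1,\dots,k\}$, let
$\Pi_J$ project the factors $l\in J$ onto $E_l^\perp$ and the others onto
$E_l$. These orthogonal projections sum to the identity. If $\abs J\le1$,
expand $\Pi_Jh$ in orthonormal bases of $k-1$ spaces $E_l$ with
$l\notin J$. This writes it as a sum of at most $r^{k-1}$ orthogonal
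simple tensors, so
\begin{equation}
  \norm{\Pi_Jh}_*\le r^{(k-1)/2}\norm h_2\qquad(\abs J\le1).
  \label{eq:tangent}
\end{equation}

Put $\Pi:=\sum_{\abs J\ge2}\Pi_J$. Choose $W_0,W_1$ of injective norm at
most one with $\ip{W_0}x=\norm x_*$ and
$\ip{W_1}{\Pi h}=\norm{\Pi h}_*$, and set
$Y:=\Pi_\emptyset W_0+2^{-k-1}\Pi W_1$. Given unit vectors $a_l$, let
$b:=\max_l\operatorname{dist}(a_l,E_l)$. Then
\[
  \abs{Y(a)}\le\sqrt{1-b^2}+2^{-k-1}\cdot2^kb^2\le1.
\]
Thus $\inj Y\le1$, and
\[
  \norm x_*\ge\ip Y{x+h}
  \ge\norm x_*-\norm{\Pi_\emptyset h}_*+2^{-k-1}\norm{\Pi h}_*.
\]
So $\norm{\Pi h}_*\le2^{k+1}\norm{\Pi_\emptyset h}_*$. Together with
\eqref{eq:tangent} for the $k+1$ sets with $\abs J\le1$, this proves the
lemma.
\end{proof}

\subsection{Counting large measurements}

\begin{lemma}[Smoothing one form]
\label{lem:smoothing}
Let $F$ be a fixed tensor with $\norm F_2\le R$, let $a\in\mathcal B$, and
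let $x=a+g/\sqrt\mu$ as in \eqref{eq:perturbation}. Then
\begin{equation}
  \Pp\bigl(\abs{F(x)}\ge\abs{F(a)}\bigr)\ge2^{-k}.
  \label{eq:survive}
\end{equation}
Moreover, if $q\ge2$ and $\mu\ge k^2q$, then
\begin{equation}
  F(x)=F(a)+\frac{\ip{\nabla F(a)}g}{\sqrt\mu}+H,
  \qquad
  \Pp\Bigl(\abs H>\frac{ek^2qR}\mu\Bigr)\le e^{-q}.
  \label{eq:taylor}
\end{equation}
\end{lemma}

\begin{proof}
We may assume $F(a)\ge0$. Replace $a_l$ by $x_l$ for $l=1,\dots,k$ in
turn. Given the earlier steps, each step adds a centered Gaussian variable
to the value of $F$. This variable is nonnegative with probability at
least $1/2$, which proves \eqref{eq:survive}.

By multilinearity, $H=\sum_{\abs J\ge2}\mu^{-\abs J/2}F(g_J,a_{J^c})$. The
polynomial $F(g_J,a_{J^c})$ has degree at most $\abs J$. Its $L^2$ norm is
the Euclidean norm of $F$ contracted with the vectors $a_l$, $l\notin J$,
and so is at most $R$. Since $k\sqrt{q/\mu}\le1$, (F1) gives
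\[
  \norm H_{L^q}\le R\sum_{j\ge2}\frac{k^j}{j!}\Bigl(\frac q\mu\Bigr)^{j/2}
  \le\frac{k^2qR}\mu.
\]
Markov's inequality completes the proof.
\end{proof}

For the rest of this subsection and the next, assume the hypotheses of
Theorem~\ref{thm:comparison}, with $R>0$. Define
\begin{equation}
  b_m:=\frac{v_s(m/n)^{1/2-1/s}+R\lambda}m,\qquad1\le m\le n.
  \label{eq:bm}
\end{equation}
The sequence $mb_m$ is nondecreasing. Since $s\le4$, the sequence
$m^{3/4}b_m$ is nonincreasing, and therefore
\begin{equation}
  \sum_{i>m}b_i^2\le2mb_m^2.
  \label{eq:b-tail}
\end{equation}
For $y\in\R^n$, let $y_1^*\ge\dots\ge y_n^*$ be the ordered absolute
values of its coordinates.

\begin{lemma}[Uniform order statistics]
\label{lem:order}
There are a constant $K_1=K_1(k)$ and an event $\Omega$ of probability at
least $1-1/n$ on which the following holds. For all $a,a'\in\mathcal S$
and $1\le m\le n$, the vector $y=(\ip{Z_i}{a-a'})_{i\le n}$ satisfies
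\begin{align}
  y_m^*&\le K_1\bigl(\sigma(a-a')/\sqrt m+b_m\bigr),
  \label{eq:order1}\\
  \Bigl(\sum_{i>m}(y_i^*)^2\Bigr)^{1/2}
  &\le K_1\bigl(\sigma(a-a')+\sqrt m\,b_m\bigr).
  \label{eq:order2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to $a'=0$.}
On $\R^{2d_1}\times\dots\times\R^{2d_k}$, consider the multilinear forms
\[
  \widetilde Z_i\bigl((a_1,a_1'),\dots,(a_k,a_k')\bigr):=Z_i(a)-Z_i(a').
\]
Their parameters $R$ and $v_s$ are at most $\sqrt2$ times those of the
$Z_i$. For $a,a'\in\mathcal B$, the vectors $(a_l,a_l')/\sqrt2$ have norm
at most one, and at these vectors $\widetilde Z_i$ equals
$2^{-k/2}(Z_i(a)-Z_i(a'))$. The case $a'=0$ of the lemma, applied to the
$\widetilde Z_i$, therefore gives the general case with a larger constant.
We now take $a'=0$ and write, for $a\in\mathcal B$,
\[
  \widehat T_a(t):=\#\{i:\abs{Z_i(a)}\ge t\},
  \qquad
  T_a(t):=\sum_i\Pp(\abs{Z_i(a)}\ge t).
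\]

\emph{Step 2: the event.}
For $t>0$ put
\[
  \Phi_t(x):=\sum_i\bigl(\one\{\abs{Z_i(x)}\ge t\}
  -2\,\Pp(\abs{Z_i(x)}\ge t)\bigr).
\]
An indicator $I$ satisfies $\E e^I=1+(e-1)\E I\le e^{2\E I}$. By
independence, $\E e^{\Phi_t(x)}\le1$ for every $x$. Let $\Omega$ be the
event that
\[
  \int e^{\Phi_t}\,d\gamma_{0,\mu}\le e^{3\lambda}
  \quad\text{for all }\mu\in\{1,\dots,n\}
  \text{ and }t\in\{2^{-j}R:0\le j\le n\}.
\]
There are at most $2n^2$ such pairs $(\mu,t)$. Fubini's theorem and
Markov's inequality give $\Pp(\Omega^c)\le2n^2e^{-3\lambda}\le1/n$.

On $\Omega$, (F2) and \eqref{eq:kl} give
$\int\Phi_t\,d\gamma_{a,\mu}\le k\mu/2+3\lambda$ for all these pairs and
all $a\in\mathcal B$. By \eqref{eq:survive}, each index counted by
$\widehat T_a(t)$ contributes at least $2^{-k}$ to the integral of the
indicators. Hence
\begin{equation}
  2^{-k}\widehat T_a(t)
  \le2\sum_i\Pp\bigl(\abs{Z_i'(a+g/\sqrt\mu)}\ge t\bigr)
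  +\frac{k\mu}2+3\lambda,
  \label{eq:pac}
\end{equation}
where $Z_i'$ is a fresh copy of $Z_i$ and the probability is over $Z_i'$
and $g$.

\emph{Step 3: the population term.}
Suppose that $\mu\ge2k^2\lambda$ and $t\ge17k^2b_\mu$. Expand
$Z_i'(a+g/\sqrt\mu)$ by \eqref{eq:taylor} with $q=2\lambda$. If its
absolute value is at least $t$, then one of the three terms has absolute
value at least $t/3$. The constant terms contribute $T_a(t/3)$ to the sum
in \eqref{eq:pac}. A standard normal variable has $s$th absolute moment at
most $3$, so the linear terms contribute at most
\[
  3\Bigl(\frac3{t\sqrt\mu}\Bigr)^sn^{1-s/2}v_s^s\le3\mu.
\]
Here we used $t\ge3v_sn^{1/s-1/2}\mu^{-1/2-1/s}$. Since
$t/3>2ek^2\lambda R/\mu$, the remainders contribute at most
$ne^{-2\lambda}\le1$. With $K:=2^k(9+k)$, inequality \eqref{eq:pac}
becomes $\widehat T_a(t)\le K(T_a(t/3)+\mu)$.

Now let $t\ge34k^2b_\mu$ be arbitrary. If $t>R$, then
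$\widehat T_a(t)=0$. Otherwise $(t/2,t]$ contains one of the grid values
$2^{-j}R$, because $b_\mu\ge R/n$. We conclude that on $\Omega$, for every
$a\in\mathcal B$ and every integer $\mu\in[2k^2\lambda,n]$,
\begin{equation}
  \widehat T_a(t)\le K\bigl(T_a(t/6)+\mu\bigr)
  \qquad\text{for all }t\ge34k^2b_\mu.
  \label{eq:count}
\end{equation}

\emph{Step 4: from counts to order statistics.}
Define the nonincreasing sequence
\[
  z_m:=\sup\{t\ge0:T_a(t/6)\ge m/(2K)\},\qquad1\le m\le n.
\]
At most $2KT_a(t/6)$ of the $z_m$ exceed $t$. Consequently,
\begin{equation}
  \sum_mz_m^2\le2K\int_0^\infty2t\,T_a(t/6)\,dt=72K\sigma(a)^2.
  \label{eq:z}
\end{equation}
We claim that $y_m^*\le z_m+C_kb_m$. Put $\mu:=\lfloor m/(2K)\rfloor$. If
$\mu<2k^2\lambda$, then $m\le C_k\lambda$, and so
$y_m^*\le R\le C_kb_m$. Otherwise $\mu\ge m/(4K)$, and hence
$b_\mu\le4Kb_m$. If $y_m^*<34k^2b_\mu$, the claim follows at once. In the
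remaining case, \eqref{eq:count} at $t=y_m^*$ gives
\[
  m\le\widehat T_a(y_m^*)\le KT_a(y_m^*/6)+m/2,
\]
so $y_m^*\le z_m$. This proves the claim.

Since $mz_m^2\le\sum_iz_i^2$, the claim and \eqref{eq:z} give
\eqref{eq:order1}. Together with \eqref{eq:b-tail}, they give
\eqref{eq:order2}.
\end{proof}

\subsection{Chaining}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
By separability and monotone convergence, we may assume that $\mathcal A$
is finite. We may also add $0$ to it. Put
$W:=\E\sup_{a\in\mathcal A}\abs{\ip Ga}$. The supremum on the left of
\eqref{eq:comparison} never exceeds $nR$, so $\Omega^c$ contributes at
most $R$ to its mean. Fix a realization of the $Z_i$ in $\Omega$.

Take the maps $\pi_j$ from (F3), and set $\pi_0a:=0$. Let
$j_*:=\lfloor\log_2n\rfloor$. For $a\in\mathcal A$ and $0\le j\le j_*$,
define
\[
  \delta_j:=\sigma(a-\pi_ja),
  \qquad
  \tau_j:=K_1\bigl(2^{-j/2}\delta_j+b_{2^j}\bigr).
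\]
We have $\delta_0=\sigma(a)\le\sqrt{\pi/2}\,W$. Also
$\sum_{j\le j_*}(2^j/n)^{1/2-1/s}\le C\theta_s$, either by counting the
terms or by summing the geometric series. Thus (F3) and \eqref{eq:bm}
give, uniformly in $a$,
\begin{equation}
  \sum_{j=0}^{j_*}2^j\tau_j\le C_k(W+\theta_sv_s+R\lambda^2).
  \label{eq:budget}
\end{equation}

Let $D_j:=\{i:\abs{\ip{Z_i}{a-\pi_ja}}>\tau_j\}$. By \eqref{eq:order1},
$\abs{D_j}<2^j$. Let $I_j$ be the complement of $D_0\cup\dots\cup D_j$,
and put $I_{j_*+1}:=\emptyset$. Then $I_0=\{1,\dots,n\}$, and both $I_j^c$
and $I_j\setminus I_{j+1}$ have at most $2^{j+1}$ elements for $j\le j_*$.
Write $\Delta_{j,i}:=\ip{Z_i}{\pi_ja-\pi_{j-1}a}$. Following the chain in
coordinate $i$ for as long as $i\in I_j$, we obtain
\begin{equation}
  \sum_i\eps_i\ip{Z_i}a
  =\sum_{j=0}^{j_*}\sum_{i\in I_j\setminus I_{j+1}}
  \eps_i\ip{Z_i}{a-\pi_ja}
  +\sum_{j=1}^{j_*}\sum_{i\in I_j}\eps_i\Delta_{j,i}.
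  \label{eq:chain}
\end{equation}
The first double sum has absolute value at most $\sum_j2^{j+1}\tau_j$.

For the second, let $\Lambda_j$ be the set of indices left after removing
the $2^j$ largest of the $\abs{\Delta_{j,i}}$, with ties broken by index.
On $I_j$ we have $\abs{\Delta_{j,i}}\le\tau_j+\tau_{j-1}$ by the
definition of $D_j$ and $D_{j-1}$. The same bound holds on $\Lambda_j$ by
\eqref{eq:order1}, because
$\sigma(\pi_ja-\pi_{j-1}a)\le\delta_j+\delta_{j-1}$. The symmetric
difference of $I_j$ and $\Lambda_j$ has at most $3\cdot2^j$ elements.
Therefore
\begin{equation}
  \Bigl\lvert\sum_{i\in I_j}\eps_i\Delta_{j,i}\Bigr\rvert
  \le\Bigl\lvert\sum_{i\in\Lambda_j}\eps_i\Delta_{j,i}\Bigr\rvert
  +3\cdot2^j(\tau_j+\tau_{j-1}).
  \label{eq:swap}
\end{equation}

The vector $(\Delta_{j,i}\one\{i\in\Lambda_j\})_i$ depends on $a$ only
through the pair $(\pi_ja,\pi_{j-1}a)$, so it takes at most
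$2^{2^{j+1}}$ values. Let $\Xi$ be the maximum, over $1\le j\le j_*$ and
all nonzero values $f$ at level $j$, of
$\abs{\ip\eps f}/(2^{j/2}\norm f_2)$. An empty maximum is zero. By
Hoeffding's inequality,
\[
  \Pp_\eps(\Xi>t)\le\sum_{j\ge1}2\cdot2^{2^{j+1}}\exp(-2^{j-1}t^2),
\]
and hence $\E_\eps\Xi\le C$. By \eqref{eq:order2}, the vector belonging to
$a$ has Euclidean norm at most $2^{j/2}(\tau_j+\tau_{j-1})$. The first
term on the right of \eqref{eq:swap} is thus at most
$\Xi\,2^j(\tau_j+\tau_{j-1})$. Substituting in \eqref{eq:chain},
\[
  \Bigl\lvert\sum_i\eps_i\ip{Z_i}a\Bigr\rvert
  \le(11+3\Xi)\sum_{j=0}^{j_*}2^j\tau_j.
\]
With \eqref{eq:budget}, this proves \eqref{eq:comparison}.

For \eqref{eq:intro-comparison}, symmetrize and take
$\mathcal A=\mathcal S$ and $s=2$. Each block of $\nabla G(a)$ has norm at
most $\inj G$. By the equivalence of moments of Gaussian norms,
\[
  v_2^2=\sup_{a\in\mathcal B}\E\norm{\nabla G(a)}_2^2
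  \le k\,\E\inj G^2\le Ck\,(\E\inj G)^2.\qedhere
\]
\end{proof}

\subsection{The restricted-eigenvalue estimate}

The following estimate does not assume isotropy.

\begin{lemma}[General covariance]
\label{lem:re}
Let $A\subset A_\rho$, and suppose that \eqref{eq:sb} holds for all
$u\in A$ and that $\E\norm Z_2^2<\infty$. Let $G$ be the centered Gaussian
tensor with $\E\ip Gu^2=\E\ip Zu^2$. For $s\in[2,4]$ put
$V_s:=\sup_{a\in\mathcal B}(\E\norm{\nabla Z(a)}_2^s)^{1/s}$. If
\begin{equation}
  n\ge C_k\left(
  \frac{\rho^2(\E\inj G+\theta_sV_s)^2}{\alpha^2\beta^2}
  +\frac{\rho\,(\E\norm Z_2^2)^{1/2}\lambda^2}{\alpha\beta^{3/2}}\right),
  \label{eq:general-n}
\end{equation}
then \eqref{eq:re} holds with probability at least
$1-\exp(-\beta^2n/32)$.
\end{lemma}

\begin{proof}
Put $R^2:=2\E\norm Z_2^2/\beta$ and
$\bar Z_i:=Z_i\one\{\norm{Z_i}_2\le R\}$. By Markov's inequality,
$\Pp(\abs{\ip{\bar Z_i}u}\ge\alpha)\ge\beta/2$ for $u\in A$. Truncation
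can only decrease $V_s$ and the second-moment matrix. By
Sudakov--Fernique, it can only decrease the Gaussian term as well.
Theorem~\ref{thm:comparison} therefore gives
\begin{equation}
  \E\Bigl\lVert\sum_i\eps_i\bar Z_i\Bigr\rVert_{\mathrm{inj}}
  \le C_k\bigl(\sqrt n\,(\E\inj G+\theta_sV_s)+R\lambda^2\bigr).
  \label{eq:empirical-width}
\end{equation}

The rest is the small-ball argument of \cite{km,mendelson15}. The function
$\phi(t):=\min\{1,(2\abs t/\alpha-1)_+\}$ is $(2/\alpha)$-Lipschitz, and
$\one\{\abs t\ge\alpha\}\le\phi(t)\le\one\{\abs t\ge\alpha/2\}$. Let
\[
  Q:=\sup_{u\in A}\sum_i
  \bigl(\E\phi(\ip{\bar Z_i}u)-\phi(\ip{\bar Z_i}u)\bigr).
\]
Symmetrization, contraction, \eqref{eq:empirical-width}, and
\eqref{eq:general-n} yield
\[
  \E Q\le\frac{4\rho}\alpha\,
  \E\Bigl\lVert\sum_i\eps_i\bar Z_i\Bigr\rVert_{\mathrm{inj}}
  \le\frac{\beta n}8.
\]
Changing one row changes $Q$ by at most one. By the bounded-differences
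inequality, $Q\le\beta n/4$ with probability at least
$1-\exp(-\beta^2n/32)$. On that event, each $u\in A$ has
$\abs{\ip{Z_i}u}\ge\alpha/2$ for at least $\beta n/4$ indices, which gives
\eqref{eq:re}.
\end{proof}

\subsection{Interpolation under the extremal design}

\begin{lemma}[Interpolants of small nuclear norm]
\label{lem:interpolant}
Let the rows of $X$ be independent copies $Z_i=(G_i+B_i)/\sqrt2$ of
\eqref{eq:design}, let $n\le p/8$, and fix a unit tensor $x$. There is a
random tensor $u$ with $Xu=Xx$ almost surely and
\[
  \E\norm u_*\le10\min\Bigl\{\sqrt{\frac nd},\frac n{\sqrt p}\Bigr\},
  \qquad
  \E\norm u_2\le5\sqrt{\frac np}.
\]
\end{lemma}

\begin{proof}
Let $E:=\operatorname{span}(x,B_1,\dots,B_n)$. Let $\mathcal F$ be
generated by the $B_i$ and the projections of the $G_i$ onto $E$. Given
$\mathcal F$, the restriction of $X$ to $E^\perp$ is $\Gamma/\sqrt2$,
where $\Gamma$ is an $n\times M$ standard Gaussian matrix and
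$M\ge p-n-1$. In particular, $M-n-1\ge p-4n\ge p/2$. For an
$\mathcal F$-measurable $b\in\R^n$, define
$\mathcal Rb:=\sqrt2\,\Gamma^\top(\Gamma\Gamma^\top)^{-1}b\in E^\perp$.
Then $X\mathcal Rb=b$. By (F4) and Lemma~\ref{lem:width},
\begin{equation}
  \E\norm{\mathcal Rb}_2^2\le\frac4p\,\E\norm b_2^2,
  \qquad
  \E\norm{\mathcal Rb}_*^2\le\frac4d\,\E\norm b_2^2.
  \label{eq:right-inverse}
\end{equation}

The tensors $G_i$ and $B_i$ are independent, centered, and isotropic, so
$Z_i$ is isotropic. The vector $y:=Xx$ is $\mathcal F$-measurable, with
$\E y_i^2=1$. The first candidate $u=\mathcal Ry$ therefore has
$\E\norm u_*\le2\sqrt{n/d}$ and $\E\norm u_2\le2\sqrt{n/p}$.

For the second candidate, start from
\[
  u_0:=\frac{\sqrt2}p\sum_jy_jB_j\in E,
  \qquad
  \E\norm{u_0}_*\le\frac{\sqrt2\,n}{\sqrt p}.
\]
The tensors $y_jB_j$ are independent, with mean $x/\sqrt2$ and
$\E\norm{y_jB_j}_2^2=p$. A sum of at most $n$ of them has mean squared
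norm at most $np+n^2/2\le2np$. Hence $\E\norm{u_0}_2^2\le4n/p$. The
residual $b:=y-Xu_0$ is $\mathcal F$-measurable. Since
$\norm{B_i}_2^2=p$,
\[
  -b_i=\frac{y_i\ip{G_i}{B_i}}p
  +\frac{\sqrt2}p\Bigl\langle Z_i,\sum_{j\ne i}y_jB_j\Bigr\rangle.
\]
From $y_i^2\le\ip{G_i}x^2+\ip{B_i}x^2$ we get
$\E y_i^2\ip{G_i}{B_i}^2\le3p+p$, so the first term has second moment at
most $4/p$. By independence and isotropy, the second has second moment at
most $4n/p$. Thus $\E\norm b_2^2\le16n^2/p$.

The tensor $u=u_0+\mathcal Rb$ satisfies $Xu=y$. By
\eqref{eq:right-inverse},
\[
  \E\norm u_*\le\frac{\sqrt2\,n}{\sqrt p}+\frac{8n}{\sqrt{pd}}
  \le\frac{10n}{\sqrt p},
  \qquad
  \E\norm u_2\le2\sqrt{\frac np}+\frac{8n}p\le5\sqrt{\frac np}.
\]
Take the first candidate if $\sqrt{n/d}\le n/\sqrt p$, and the second
otherwise.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
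In (i) and (ii) we may assume $\rho\le\sqrt{p/d}$, since $A_\rho$ does not
grow beyond that value. For isotropic $Z$ we have $\E\norm Z_2^2=p$ and
$\E\inj G\le k\sqrt d$. The gradient $\nabla Z(a)$ has at most $kd$
coordinates, each of the form $\ip Zu$ with $\norm u_2\le1$. Hence
$V_2\le\sqrt{kd}$. Under the hypothesis of (ii), Minkowski's inequality in
$L^{s/2}$ gives $V_s\le L\sqrt{kd}$.

Lemma~\ref{lem:re} now proves (i) and (ii) with $\log^2(en)$ in place of
$\log^2(ep)$. To exchange the logarithms, let $1\le M\le2p$ and $D\ge3$.
The function $t/\log^2(et)$ increases for $t\ge e$. At
$t=DM\log^2(ep)$, we have $\log(et)\le(3+\log(2D))\log(ep)$. Thus
\[
  n\ge DM\log^2(ep)
  \quad\Longrightarrow\quad
  n\ge\frac D{(3+\log(2D))^2}\,M\log^2(en).
\]
Apply this with $D$ large, taking $M=N(\rho)$ for (i) and
$M=\rho\sqrt p$ for (ii).

For (iii), use the law \eqref{eq:design}. It is centered and isotropic,
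and (F1) gives the moment bound. For a unit tensor $u$, condition on $B$.
Shifting a standard normal variable $g_1$ can only decrease its
probability of lying in $(-1,1)$, so
\[
  \Pp\bigl(\abs{\ip{Z^\circ}u}\ge1/\sqrt2\bigr)
  \ge\Pp(\abs{g_1}\ge1)>1/4.
\]

Suppose that $1\le\rho\le\sqrt{p/d}$ and $n\le cN(\rho)$ with $c\le1/16$.
Then $n\le2cp\le p/8$, and $n\le2c\max\{\rho^2d,\rho\sqrt p\}$. For any
fixed unit $x$, Lemma~\ref{lem:interpolant} gives $u$ with $Xu=Xx$ and
\begin{equation}
  \E\norm u_*\le10\sqrt{2c}\,\rho,\qquad\E\norm u_2\le5\sqrt{2c}.
  \label{eq:cheap}
\end{equation}
Take $x$ simple, $\rho\ge2$, and $c=10^{-6}$. With probability at least
$1-60\sqrt{2c}>9/10$, both $\norm u_*\le\rho/4$ and $\norm u_2\le1/4$
hold. Then $x-u$ lies in the kernel of $X$, and
\[
  \frac{\norm{x-u}_*}{\norm{x-u}_2}\le\frac{1+\rho/4}{3/4}\le\rho.
\]
This proves (iii). The bounds on $n_*(A_\rho)$ follow from (i) and (iii).
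\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:colt}]
Suppose that $\rho\ge(\sqrt p/d)\log^2(ep)$. By Lemma~\ref{lem:width}, the
threshold in Theorem~\ref{thm:main}(ii) is at most $Dw(A_\rho)^2$ for some
$D=D(k,\alpha,\beta,s,L)$. Put $c_1:=\alpha^2\beta/16$ and $c_2:=Dc_1$.
For $n\ge Dw(A_\rho)^2$, inequality \eqref{eq:re} implies
\eqref{eq:colt}. For smaller $n$, the right side of \eqref{eq:colt} is
negative.

If $\rho d/\sqrt p\to0$, take $n=\lfloor10^{-6}N(\rho)\rfloor$. Then
$n\to\infty$ and $n/w(A_\rho)^2\to\infty$, so the right side of
\eqref{eq:colt} is eventually positive. The left side vanishes with
probability at least $9/10$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
The error $h=\hat x-x$ satisfies $\norm{Xh}_2\le2\eta$. By
Lemma~\ref{lem:descent}, it also satisfies
$\norm h_*\le\rho_r\norm h_2$. Since $N(\rho_r)\le C_kN_r$, the first
assertion follows from Theorem~\ref{thm:main}(i).

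For the converse, put $\rho:=r^{(k-1)/2}\le\sqrt{p/d}$, so that
$N(\rho)=N_r$. A standard Gaussian $r\times\dots\times r$ tensor has mean
injective norm at most $k\sqrt r$ and mean Euclidean norm at least
$\sqrt{r^k/2}$. Hence some unit tensor $x$ of this shape has
$\inj x\le\sqrt2\,k/\rho$. Pad it with zeros. Since
$1=\ip xx\le\norm x_*\inj x$, we have $\norm x_*\ge\rho/(\sqrt2\,k)$. For
$c=c_k$ small enough, \eqref{eq:cheap} and Markov's inequality give an
interpolant with $\norm u_*<\norm x_*$ with probability at least $9/10$.
\end{proof}

\section{Interpretation, limits, and open cases}
\label{sec:discussion}

\subsection{Why a single row is the only correction}

Perturbing a direction in the ambient space $\R^p$, at an entropy cost of
$m$, changes a measurement by about $R/\sqrt m$. That allows $m$ rows to
contribute $R\sqrt m$ together. When the factors of a simple tensor are
perturbed instead, the term of order $m^{-1/2}$ is confined to the tangent
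space, where second moments control it. What remains is of order $R/m$, up
to a logarithm. Thus $m$ exceptional rows contribute little more than one.

This is false for general sets of directions. Take $p=n^2$, let
$Z_i=\pm\sqrt p\,e_{J_i}$ with random signs and uniform indices $J_i$, and
maximize over the $n$-sparse unit vectors. The sum of the $Z_i$ is itself
$n$-sparse, so the supremum is its Euclidean norm, which is of order
$n^{3/2}$. Both $R$ and the Gaussian supremum are $O(n\sqrt{\log(en)})$.

\subsection{Connection with the empirical width}

The small-ball method \cite{km,mendelson15,tropp15} bounds restricted
eigenvalues through the mean empirical width of the design. Zhao
\cite{zhao} identified its comparison with $w(A)$ as the step that the
small-ball condition cannot supply. For isotropic rows truncated at length
$O(\sqrt p)$ and for $\rho\le\sqrt{p/d}$,
inequality~\eqref{eq:empirical-width} provides that comparison on
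$A_\rho$:
\[
  \E\sup_{u\in A_\rho}
  \Bigl\langle u,\frac1{\sqrt n}\sum_i\eps_i\bar Z_i\Bigr\rangle
  \lesssim_k\lambda\,w(A_\rho)+\lambda^2\rho\sqrt{p/n}.
\]

\subsection{What is and is not settled}

\begin{enumerate}[(a)]
\item \emph{Logarithms.} The bounds match up to constants under the
hypothesis of Theorem~\ref{thm:main}(ii) when
$\rho\ge(\sqrt p/d)\log^2(ep)$. We have not removed the factor $\log^2p$
in general.
\item \emph{Fixed order.} The constants in the upper bounds grow
exponentially with $k$.
\item \emph{Higher moments.} The extremal law has dimension-free marginal
moments of every order. Assuming $\norm{\ip Zu}_{L^q}\le2q^{k/2}\norm u_2$
for all $q\ge2$ therefore improves the worst case by at most $\log^2p$.
\item \emph{Other covariances.} Lemma~\ref{lem:re} covers anisotropic rows
and rows supported on a subspace, such as the symmetric tensors. We prove
a matching lower bound only for the isotropic class on the full space.
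\item \emph{The estimator.} The lower bounds concern the sets $A_\rho$ and
nuclear-norm minimization. They say nothing about other decoders. We make
no algorithmic claim, since the nuclear norm is NP-hard to compute for
$k\ge3$ \cite{fl}.
\item \emph{The size of a summand.} In Theorem~\ref{thm:comparison}, $R$
bounds the Euclidean norm. We do not know if it can be replaced by a bound
on the injective norm at the price of logarithms of the dimension.
\end{enumerate}

\section{Conclusion}

For the nuclear norm on tensors of fixed order, the worst isotropic
small-ball design needs $\rho^2d+\rho\sqrt p$ samples, up to a squared
logarithm. The first term is the squared Gaussian width proposed in 2015.
The second reflects the fact that one measurement can be fitted at a
nuclear-norm cost of $p^{-1/2}$. The terms balance at $\rho=\sqrt p/d$,
which separates, up to logarithms, the range where the Gaussian prediction
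is correct from the range where it fails.

\section{Disclosure}

This manuscript, including its proofs, was produced by an AI system. It
has not undergone independent expert review.

\appendix
\section{A supplementary calculation: least squares with random noise}

The quantity $N_r$ also bounds the statistical error. Assume the
hypotheses on $Z$ and $n$ in Corollary~\ref{cor:recovery}, put
$\rho=\rho_r$, and let $\mathcal E$ be the event that \eqref{eq:re} holds
on $A_\rho$. Let $y=Xx+\xi$, where $x$ has multilinear rank at most $r$.
Suppose that the $\xi_i$ are independent and symmetric, are independent of
$X$, and satisfy $\E\xi_i^4\le\kappa^4$ for some $\kappa>0$. Let $\hat x$
minimize $\norm{y-Xu}_2$ subject to $\norm u_*\le\norm x_*$. We show that
\begin{equation}
  \E\bigl[\norm{\hat x-x}_2\one_{\mathcal E}\bigr]
  \le C\kappa\log(en)\sqrt{N_r/n}.
  \label{eq:noise}
\end{equation}
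In this appendix, $C$ depends on $k,\alpha,\beta$.

Fix $R>0$ and define
\[
  \xi_i':=\xi_i\one\{\abs{\xi_i}\norm{Z_i}_2>R\},
  \qquad
  S:=\sum_i(\xi_i-\xi_i')Z_i.
\]
Since $(\xi_i')^2\le\xi_i^4\norm{Z_i}_2^2/R^2$, we have
$\E\norm{\xi'}_2^2\le n\kappa^4p/R^2$. The summands of $S$ are symmetric,
have norm at most $R$, and have covariance at most $\kappa^2I$. By
Theorem~\ref{thm:comparison},
$\E\inj S\le C(\kappa\lambda\sqrt{nd}+R\lambda^2)$.

For $h=\hat x-x$, optimality of $\hat x$ and Lemma~\ref{lem:descent} give
\[
  \norm{Xh}_2^2\le2\ip\xi{Xh}
  \le2\rho\inj S\norm h_2+2\norm{\xi'}_2\norm{Xh}_2.
\]
On $\mathcal E$ we have $\norm h_2\le C\norm{Xh}_2/\sqrt n$. It follows
that $\norm h_2\le C(\rho\inj S/n+\norm{\xi'}_2/\sqrt n)$, and therefore
\[
  \E\bigl[\norm h_2\one_{\mathcal E}\bigr]
  \le C\Bigl(\kappa\lambda\rho\sqrt{\frac dn}
  +\frac{\rho R\lambda^2}n+\frac{\kappa^2\sqrt p}R\Bigr).
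\]
The choice $R=\kappa\lambda^{-1}(n\sqrt p/\rho)^{1/2}$ proves
\eqref{eq:noise}.

\end{document}
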